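# PATTERN SEPARATION UNDER SYMMETRIC AND ABSOLUTE NORMS: A CONDITIONAL DICHOTOMY

Claude

*Autonomous unpublished manuscript*

**Abstract.** A nonconvex model for linearly inseparable pattern sets in $R^n$ can be solved by $2n$ linear programs when the normal to the separating planes is measured in the $\infty$-norm. For any symmetric norm, the same programs approximate the model within the distortion $D$ between that norm and the $\infty$-norm. Assuming a randomized form of FPT $\ne$ W[1], it is shown that no polynomial-time algorithm has ratio $O(D^{1/4-\varepsilon})$ if $D$ tends to infinity, however slowly. For the sum of the $k$ largest magnitudes, with $k\to\infty$ and $k=n^{o(1)}$, the $2n$ programs have ratio $k$ and no ratio $o(k)$ is attainable. Under a nonuniform form of the assumption, the first lower bound extends to all absolute norms, with $D$ replaced by the factor lost in looking at only $\log n$ coordinates.

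## 1. Introduction.

Let $\mathcal A$ and $\mathcal B$ be disjoint finite sets in $R^n$ whose convex hulls intersect, given as the rows of rational matrices $A$ and $B$. A step of the multisurface method encloses their overlap between two parallel planes $xc=\alpha$ and $xc=\beta$ that are as close as possible. The normal $c$ must be kept away from zero, which leads to the nonconvex program

$$\mu=\min_{c,\alpha,\beta}\{-\alpha+\beta \mid Ac-e\alpha\ge0,\ -Bc+e\beta\ge0,\ \|c\|=1\}.\tag{1.1}$$

Mangasarian, Setiono and Wolberg solved (1.1) for the $\infty$-norm by $2n$ linear programs [13, Theorem 3.2]. They also proved NP-completeness under the normalization $\|c\|_\infty\le1$, $\|c\|_2^2\ge n$ [13, Theorem 3.1]. We ask on which side of this line the other norms lie.

For symmetric norms the answer is governed by the single number $D=\|e\|$, where the unit coordinate vectors have norm 1. The $2n$ linear programs approximate (1.1) within $D$ (Theorem 2.1). If $D\to\infty$, no polynomial-time algorithm approximates it within $O(D^{1/4-\varepsilon})$ (Theorem 4.2). Thus, for families in which $D$ is nondecreasing in $n$, a constant ratio is attainable only for norms uniformly equivalent to the $\infty$-norm (Corollary 5.1). Theorem 4.3 gives a counterpart for absolute norms, and Section 5 gives norms for which the ratio $D$ itself is optimal.

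All these lower bounds rest on the parameterized intractability of finding cliques (Assumption 4.1), taken in nonuniform form for absolute norms. This is stronger than P $\neq$ NP, which cannot be expected to suffice: for the sum of the $\log n$ largest magnitudes, (1.1) is solved exactly by $n^{O(\log n)}$ linear programs.

Problem (1.1) amounts to maximizing a norm over a polytope, and the earlier lower bounds known to us concern a fixed $p$-norm. NP-hardness was proved in [14] and [5]. Brieden [6] excluded every constant ratio unless P = NP. Knauer, König and Werner [10] proved W[1]-hardness in the dimension for integers $p\geq2$, and they record the method of solving one linear program per facet, which we use in Section 2. Bhattiprolu [3] recently obtained an almost polynomial lower bound for the related problem of maximizing $\|x\|_2/\|x\|_1$ over a subspace. Bhattiprolu, Lee and Naor [4] study a classification in the opposite setting, where the convex body is fixed and a quadratic objective is the input.

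Several ingredients of our proofs are borrowed. Encoding vertices as vectors and hashing them linearly goes back to Lin [11]; see also [9]. Exhaustive search after hashing is the idea of color coding [1]. A table with one block for each evaluation of a polynomial appears in OpenAI's reduction for the closest vector problem, as described in [8]. The random matrix in Lemma 4.5 is used as in the Dvoretzky–Milman theorem [12].

We close with notation. The vector of ones is $e$, the entrywise product is $v\circ y$, and $c_S$ is $c$ with the entries outside $S$ set to zero. We put $L=\lceil\log_2n\rceil$. One norm is given for each $n$. It is always *absolute*, meaning unchanged by changes of sign, and it equals 1 on the unit coordinate vectors. Such a norm is monotone in the magnitudes of the entries, and so is its dual [2]. Hence $\|c\|_\infty\le\|c\|\le\|c\|_1$. The norm is *symmetric* if it is also unchanged by permutations, and then $\varphi(s)$ denotes the norm of a 0-1 vector with $s$ ones. We write

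$$\|c\|_{[s]}=\max_{|S|\le s}\|c_S\|,\qquad D_s=\max_{c\ne0}\frac{\|c\|}{\|c\|_{[s]}},\qquad D=D_1=\|e\|,\qquad \Delta=D_L .$$

With $\omega(c)=\max_jB_jc-\min_iA_ic\ge0$, the value $\mu$ is the minimum of $\omega(c)/\|c\|$ over $c\neq0$. A *$\rho$-solution* is a rational $c\ne0$ with $\omega(c)/\|c\|\le\rho\mu$, where $\rho\geq1$. An algorithm has *ratio* $\rho=\rho(n)$ if it returns a $\rho$-solution with probability at least $2/3$.

## 2. Norms nearly determined by few coordinates.

We begin with what linear programming can achieve.

THEOREM 2.1. *(a) A solution of (1.1) for the $\infty$-norm is a $D$-solution for $\|\cdot\|$.*

*(b) A $2D_s$-solution is obtained from at most $(n(4s+1))^s$ linear programs and as many evaluations of the norm.*

*Proof.* (a) Let $c$ solve the $\infty$-norm problem. Since $\|\cdot\|\le D\|\cdot\|_\infty$, we have $\omega(c)\le D\mu$, while $\|c\|\ge1$.

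(b) Consider the nonzero vectors $g$ with at most $s$ nonzero entries, each a multiple of $1/(2s)$ in $[-1,1]$. For each of them solve $\min\{\omega(c)\mid gc=1\}$, and keep the solution with the least $\omega(c)/\|c\|$.

Let $\bar c$ solve (1.1), and choose $S$ with $|S|\le s$ and $\|\bar c_S\|\ge1/D_s$. Take a functional of dual norm 1, supported on $S$, whose value at $\bar c$ is $\|\bar c_S\|$. Rounding its entries toward zero gives one of our vectors $g$. Its dual norm is at most 1, and

$$g\bar c\ge\|\bar c_S\|-\frac{\|\bar c_S\|_1}{2s}\ge\frac1{2D_s}.$$

The solution $c$ for this $g$ therefore has $\omega(c)\le2D_s\mu$ and $\|c\|\ge1$. ■

Without symmetry, a large $D$ need not make the problem hard. Divide the coordinates into blocks of $L$ entries, and let $\|c\|$ be the largest 1-norm of a block. The unit ball has $O(n^2)$ facets, so (1.1) is solved exactly in polynomial time. Yet $D_s\to\infty$ whenever $s=o(\log n)$. This is why the lower bound for absolute norms is stated in terms of $\Delta$.

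## 3. Two linear systems associated with a graph.

Let $\Gamma$ be a graph with $N$ vertices. Fix $\kappa\ge2$ and put $\theta=1/((\kappa+1)(\kappa+2))$. We construct systems that have a 0-1 solution if $\Gamma$ has a clique of size $\kappa$, and only very spread out solutions otherwise.

Let $K$ be an integer with $2\le K\le N^\theta$, and choose a prime $q$ with $K^{\kappa+1}<q\le2K^{\kappa+1}$. Then $q^{\kappa+1}\le N$. Identify the vertices with distinct elements of $H=\mathbb F_q^\ell$, where $\ell$ is least possible, so that $|H|\le N^2$. For $u\in H^\kappa$ or $u\in\mathbb F_q^\kappa$, and $a\in\{1,\dots,K\}$, put

$$u(a)=\sum_{i=1}^\kappa a^{i-1}u_i .$$

For $\lambda\in\mathbb F_q^\ell$ let $\lambda h$ be the scalar product, and let $\lambda u=(\lambda u_1,\dots,\lambda u_\kappa)$. The first system has the following nonnegative variables:

- a *mass* $t\le1$;
- $x(a,h)$ for $1\le a\le K$ and $h\in H$;
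- $f_{ij}(g,h)$ for $1\le i<j\le\kappa$ and ordered pairs $(g,h)$ of adjacent vertices;
- $\pi_\lambda(w)$ for $\lambda\in\mathbb F_q^\ell$ and $w\in\mathbb F_q^\kappa$.

Its equations, for all $\lambda$, $a$, $i<j$ and $b,b'\in\mathbb F_q$, are

$$\sum_w\pi_\lambda(w)=t,\tag{3.1}$$

$$\sum_{h:\ \lambda h=b}x(a,h)=\sum_{w:\ w(a)=b}\pi_\lambda(w),\tag{3.2}$$

$$\sum_{(g,h):\ \lambda g=b,\ \lambda h=b'}f_{ij}(g,h)=\sum_{w:\ w_i=b,\ w_j=b'}\pi_\lambda(w).\tag{3.3}$$

There are at most $3N^3$ variables and $3N^6$ equations. Each of $x(a,\cdot)$, $f_{ij}$ and $\pi_\lambda$ sums to $t$, so all variables lie in $[0,1]$.

LEMMA 3.1. *(a) If $\Gamma$ has a $\kappa$-clique, the system has a 0-1 solution with $t=1$.*

*(b) Otherwise, in every solution the $K$ largest entries of $x$ have sum at most $\kappa$.*

*Proof.* (a) If $u$ lists a clique, place unit masses at $u(a)$, at $(u_i,u_j)$ and at $\lambda u$.

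(b) By homogeneity we may take $t=1$. Let $X$ be a set of $K$ pairs $(a,h)$, with total weight $x(X)$. Let $U$ be the set of $u\in H^\kappa$ such that $(a,u(a))\in X$ for at least $\kappa$ values of $a$. By interpolation, $|U|\le K^\kappa$.

Fix $\lambda$. For $w\in\mathbb F_q^\kappa$, let $Z(w)\le K$ count the values $a$ for which some $(a,h)\in X$ has $\lambda h=w(a)$. By (3.2), $x(X)$ is at most the expectation of $Z$ under $\pi_\lambda$. If $Z(w)\ge\kappa$, interpolate $\kappa$ such pairs, with distinct $a$, by some $u\in U$. The polynomials $\lambda u$ and $w$ agree at $\kappa$ points, so $w=\lambda u$. Hence

$$x(X)\le\kappa-1+K\sum_{u\in U}\pi_\lambda(\lambda u).\tag{3.4}$$

No $u$ lists a clique, so for each $u$ some $(u_i,u_j)$ is not a pair of adjacent vertices. By (3.3), $\pi_\lambda(\lambda u)$ is at most the $f_{ij}$-weight of the pairs $(g,h)$ with $\lambda g=\lambda u_i$ and $\lambda h=\lambda u_j$. Every adjacent pair differs from $(u_i,u_j)$, and so it meets this condition for at most a fraction $1/q$ of all $\lambda$. Averaging (3.4) over $\lambda$ gives $x(X)\le\kappa-1+K^{\kappa+1}/q\le\kappa$. ■

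When the conclusion of (b) holds, setting apart the $K$ largest entries gives

$$x=x'+x'',\qquad x'\geq0,\quad \|x'\|_1\le\kappa,\qquad 0\le x''\le(\kappa/K)e.\tag{3.5}$$

In particular $\|x\|_2^2\le2\kappa$, because the entries of $x$ are at most 1 and their sum is at most $K$.

The restriction $K\le N^\theta$ is too severe for norms with large distortion. The second system removes it by chaining copies of the first.

LEMMA 3.2. *Let $K\le N^\theta$ be prime, let $r\geq 2$ divide $T$, and put $k=K^T$ and $Q=\max\{2\kappa,\lceil2r\log_2N\rceil\}$. There is a linear system in at most $4(T+1)k^2N^{2r+3}$ variables, constructible in time polynomial in this number, whose solutions include $0$ and have all entries in $[0,1]$. It has a subvector $x$ of variables, with $\|x\|_1\le k$ in every solution, such that:*

*(a) if $\Gamma$ has a $\kappa$-clique, then in some solution $x$ is a 0-1 vector with $k$ ones;*

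*(b) otherwise $\|x\|_2^2\le(2Q)^Tk^{1/r}$ in every solution.*

*Proof.* Identify $\{1,\dots,K\}$ with $\mathbb F_K$. For each length less than $r$, assign to the lists $\eta$ of elements of $H$ of that length distinct polynomials $\psi_\eta$ over $\mathbb F_K$ of degree less than $Q$. This is possible since $K^Q\ge N^{2r}$.

Consider $T$ steps, divided into phases of $r$ consecutive steps. A *state* after $j$ steps consists of seeds $a_1,\dots,a_j\in\mathbb F_K$, outputs $o_1,\dots,o_j\in\mathbb F_K$, and a list $\eta$ of $j\bmod r$ elements of $H$. A step with seed $a$ and label $h\in H$ appends $a$ to the seeds, $\psi_\eta(a)$ to the outputs, and then $h$ to the list. At the end of a phase the list is erased.

Each state $s$ has a variable $m(s)\geq0$, and the initial state has $m(s)\le1$. Each nonfinal state also has a copy of the first system, with mass $m(s)$ and table $x_s$. For each noninitial state $s'$, we require $m(s')$ to be the sum of $x_s(a,h)$ over all triples $(s,a,h)$ that lead to $s'$. Let $x$ consist of the masses of the final states, which are the pairs $(a,o)\in\mathbb F_K^T\times\mathbb F_K^T$.

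There are at most $(T+1)k^2N^{2r}$ states, which gives the bound on the variables. For each sequence of seeds, the masses of the states with those seeds add up to the initial mass. This gives the bounds on the entries and on $\|x\|_1$. Part (a) follows by giving the initial state mass 1 and using the solution of Lemma 3.1(a) at each state of mass 1.

For (b) we may take the initial mass to be 1. Draw the seeds uniformly and independently. At state $s$ with seed $a$, draw the label $h$ with probability $x_s(a,h)/m(s)$. Then $x(a,o)$ is the probability of the outputs $o$ given the seeds $a$. Run two such processes with common seeds and conditionally independent labels. Then

$$\|x\|_2^2=k\,\Pr[\text{all outputs agree}].$$

Call a step *good* in either of two cases: the two lists are equal before the step and the two labels are equal, or the lists differ and the two outputs are equal. Given the past, a step is good with probability at most $Q/K$. For equal lists the probability is at most $2\kappa/K$, by the bound following (3.5) and the Cauchy–Schwarz inequality. For different lists, the two polynomials agree at fewer than $Q$ points.

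Lists that differ remain different until the phase ends. So if all outputs agree, each phase has at most one step that is not good. A union bound over the sets of $T-T/r$ steps bounds the probability of agreement by $2^T(Q/K)^{T-T/r}$, which proves (b). ■

We call a solution of either system *diffuse* if it satisfies the inequality in part (b) of the corresponding lemma. This property is easily tested and does not involve the norm $\|\cdot\|$.

## 4. Norms not determined by few coordinates.

Our hypothesis is a form of FPT $\neq$ W[1] (see [7]) in which the algorithm may depend on $\kappa$.

ASSUMPTION 4.1. *There is no constant $C$ such that, for every fixed $\kappa$, the existence of a $\kappa$-clique in a graph with $N$ vertices can be decided*

*(a) by a bounded-error randomized algorithm in time $O(N^C)$;*

*(b) by Boolean circuits of size $O(N^C)$.*

The two main results follow.

THEOREM 4.2. *Let Assumption 4.1(a) hold, and let the norms be symmetric with $D\to\infty$. For no $\varepsilon>0$ does (1.1) have a polynomial-time algorithm with ratio $O(D^{1/4-\varepsilon})$. If also $D=n^{o(1)}$, it has none with ratio $o(D^{1/3})$ and none with ratio $o(D^{1/2}(\log n)^{-1/4})$.*

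THEOREM 4.3. *Let Assumption 4.1(b) hold, and let the norms be absolute with $\Delta\to\infty$. For no $\varepsilon>0$ does (1.1) have a polynomial-time algorithm with ratio $O(\Delta^{1/4-\varepsilon})$. If also $\Delta=n^{o(1)}$, it has none with ratio $o(\Delta^{1/4})$.*

Neither theorem requires the norm to be computable. We need two lemmas, of which the first passes from polytopes to patterns.

LEMMA 4.4. *Let $P=\{c\in R^n\mid Wc\le b\}$ be rational and bounded, with $0\in P$. In polynomial time one can construct an instance of (1.1), and convert any $\rho$-solution of it into a point $c\in P$ with*

$$\|c\|\ge\frac1\rho\max_{c'\in P}\|c'\|-1.$$

*Proof.* We may assume that $W$ is integral and has no zero row. Let $M=n!\,(\max|W_{ij}|)^n$, which bounds the entries of the inverse of every nonsingular submatrix of $W$. By the sensitivity theorem for linear inequalities [15, Theorem 10.5], each point of $P_\eta=\{c\mid Wc\le b+\eta e\}$ is within $nM\eta$ of $P$ in the $\infty$-norm. Take $\eta=1/(n^2M)$, so that this distance is at most $1/n$.

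Let $\mathcal A=\{0\}$, and let $\mathcal B$ consist of the points $W_i/(b_i+\eta)$. Since $P_\eta=\{c\mid Bc\le e\}$ is bounded, $\omega(c)=\max_jB_jc$ is positive for $c\ne0$. Hence the convex hull of $\mathcal B$ contains $0$, and $1/\mu$ is the largest norm on $P_\eta$. For a $\rho$-solution $c$, the point $c/\omega(c)$ lies in $P_\eta$ and has norm at least $1/(\rho\mu)$. A linear program moves it into $P$, changing the norm by at most 1. ■

LEMMA 4.5. *Let $d\le n$ and $n\ge100$, and let $G$ be an $n\times d$ matrix of independent uniform signs. Fix $v\ge0$ in $R^n$, $v\neq0$, and a 0-1 vector $\bar x\in R^d$ with $k\geq1$ ones. With probability at least $1/20$, both of the following hold.*

*(a) $\|v\circ G\bar x\|\ge\sqrt k\,\|v\|/4$ and $\|G\bar x\|_\infty\le2\sqrt{kL}$.*

*(b) For all $x\in R^d$ and all $j$, the $j$th largest magnitude in $Gx$ is at most $6\sqrt L\,(\|x\|_2+\|x\|_1/\sqrt j)$.*

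*Proof.* Put $y=G\bar x$. Since $Ey_i^2=k$ and $Ey_i^4\le3k^2$, Hölder's inequality gives $E|y_i|\ge\sqrt{k/3}$. Choose $g\ge0$ of dual norm 1 with $gv=\|v\|$, and let

$$Y=\frac1{\|v\|}\sum_ig_iv_i|y_i|\le\frac{\|v\circ y\|}{\|v\|}.$$

Then $EY\ge\sqrt{k/3}$ and $EY^2\le k$. By the Paley–Zygmund inequality, $Y\ge\sqrt k/4$ with probability at least $1/12$. By Hoeffding's inequality, the bound on $\|y\|_\infty$ fails with probability at most $2ne^{-2L}\le2/n$.

For (b), fix $j$ rows of $G$ and a sign for each, and let $\xi\in R^d$ be their signed sum. The entries $\xi_l$ are independent sums of $j$ signs, so $E\exp(\xi_l^2/(4j))\le\sqrt2$. Let $\xi'$ retain only the entries of magnitude above $\sqrt{8jL}$. Then

$$E\exp\big((\xi'_l)^2/(8j)\big)\le1+\sqrt2\,e^{-L}\le1+\sqrt2/n .$$

Thus $E\exp(\|\xi'\|_2^2/(8j))<5$, and $\|\xi'\|_2^2>32j^2L$ has probability at most $5n^{-4j}$. There are at most $n^{2j}$ choices of rows and signs. So, except with probability $10/n^2$, all $j$ and all choices satisfy

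$$\xi x\le\sqrt{8jL}\,\|x\|_1+j\sqrt{32L}\,\|x\|_2\qquad\text{for all }x .$$

Choosing the rows and signs of the $j$ largest magnitudes in $Gx$, and dividing by $j$, gives (b). Finally, $1/12-2/n-10/n^2\ge1/20$. ■

We now describe the reduction. Fix a polynomial-time algorithm with ratio $\rho$ and an integer $r\ge5$. For each large $n$, fix a vector $v$ with $\|v\|\ge1$ whose entries are multiples of $1/n$ in $[0,1]$. We require $v$ to vanish outside a set $I$, which is either $\{1,\dots,\lceil n/2\rceil\}$ or its complement. Put

$$\Lambda=\|v\|/\|v\|_{[L]},\qquad\text{so that } 1\le\Lambda\le n .$$

PROCEDURE 4.6. *The input is a graph $\Gamma$ with $N$ vertices, where $N$ is large in terms of $\kappa$ and $r$. Set*

$$\nu=r(r+2),\qquad n=N^\nu,\qquad K_0=\lfloor N^\theta\rfloor,\qquad T=r\nu/\theta .$$

*Form the following polytopes in $R^n$.*

*(0) Take the first system with $K=K_0$. Let $c$ consist of $x$, the other variables divided by $n$, and zeros.*

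*(i) For each $k\geq1$ with $kL\le K_0$, take the same system, and let $\tilde x$ consist of the $x(a,h)$ with $a\le k$.*

*(ii) For each prime $K\le K_0$ with $4(T+1)K^{2T}N^{2r+3}\le n/2$, take the system of Lemma 3.2, and let $\tilde x=x$ and $k=K^T$.*

*In (i) and (ii), draw $G$ as in Lemma 4.5 and add the constraint $\|G\tilde x\|_\infty\le\lceil2\sqrt{kL}\rceil$. Let $c$ agree with $v\circ G\tilde x$ on $I$. Outside $I$, let it consist of all the variables divided by $n$, and zeros.*

*Apply Lemma 4.4 and the algorithm to each polytope, and read off a solution of the system from the point obtained. Report a clique if one of these solutions is not diffuse.*

COMMENT. The variables can be read from $c$, so each polytope is given by linear inequalities in $c$ alone. Each is bounded and contains $0$, and the variables divided by $n$ contribute at most 1 to the norm. The procedure never reports a clique falsely. Given $v$, its running time is bounded by a power of $N$ whose exponent does not depend on $\kappa$.

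PROPOSITION 4.7. *Let Assumption 4.1(b) hold, or let Assumption 4.1(a) hold and $v$ be computable in time polynomial in $n$. There are constants $C,\gamma>0$ such that the following hold for infinitely many $n$.*

*(a) $\Lambda^{1/4-1/r}\le C\rho$. If $\Lambda\le n^\gamma$, then $\Lambda^{1/4}\le C\rho$.*

*(b) Suppose that the norm is symmetric, that $v$ is the indicator vector of $\{1,\dots,\lceil n/2\rceil\}$, and that $D\le n^\gamma$. Then $\lceil D^4\rceil L\le n^{5\gamma}$ and*

$$\varphi(\lfloor n^{5\gamma}\rfloor)\le C\rho,\qquad D\le C\rho\,\min\{\rho,\sqrt L\}\;\varphi(\lceil D^4\rceil L).$$

*Proof.* We first find what follows if $\Gamma$ has a $\kappa$-clique, the algorithm returns a $\rho$-solution, and the resulting solution of the system is nevertheless diffuse.

For polytope (0) and a symmetric norm, the largest norm is at least $\varphi(K_0)$. By (3.5), a diffuse point has norm at most $\kappa+\kappa D/K_0+1$. Lemma 4.4 then gives

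$$\varphi(K_0)\le(2\kappa+2)\rho\qquad\text{if }D\le K_0.\tag{4.1}$$

For a polytope of type (i) or (ii), suppose also that the conclusions of Lemma 4.5 hold for the vector $\bar x$ that comes from a fixed clique. Then the largest norm is at least $\sqrt k\|v\|/4$.

Let $y=G\tilde x$ at the diffuse point obtained. Its entries have magnitude at most $\min\{k,3\sqrt{kL}\}$. We claim that its $j$th largest magnitude is at most $E+6k\sqrt{L/j}$, where

$$E=7\kappa\ \text{ in (i)},\qquad E=6\sqrt L\,(2Q)^{T/2}k^{1/(2r)}\ \text{ in (ii)}.$$

In (ii) this is Lemma 4.5(b). In (i), restrict (3.5) to $a\le k$. Then $\|Gx'\|_\infty\le\kappa$, while $\|x''\|_1\le k$ and $\|x''\|_2^2\le k\kappa/K_0\le\kappa/L$. Applying Lemma 4.5(b) to $x''$ proves the claim.

Order the entries of $y$ by magnitude. Group together the first $L$ of them and, for each $i\ge0$, those with ranks in $(2^iL,2^{i+1}L]$. Since $\|v\|_{[2^iL]}\le\min\{2^i\|v\|_{[L]},\|v\|\}$, we get

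$$\|v\circ y\|\le E\|v\|+6k\|v\|_{[L]}+6k\sum_{i\ge0}2^{-i/2}\min\{2^i\|v\|_{[L]},\|v\|\}\le\Big(E+\frac{48k}{\sqrt\Lambda}\Big)\|v\| .$$

Alternatively, the entries of rank above $k^2L$ have magnitude at most $E+6$, so

$$\|v\circ y\|\le(E+6)\|v\|+\min\{k,3\sqrt{kL}\}\,\|v\|_{[k^2L]} .$$

Lemma 4.4 gives $\sqrt k\|v\|/(4\rho)\le\|v\circ y\|+2$. As $\|v\|\ge1$, we obtain

$$\frac1{4\rho}\le\frac{E+2}{\sqrt k}+48\sqrt{\frac k\Lambda},\tag{4.2}$$

$$\frac1{4\rho}\le\frac{E+8}{\sqrt k}+\min\{\sqrt k,3\sqrt L\}\,\frac{\|v\|_{[k^2L]}}{\|v\|}.\tag{4.3}$$

Inequalities (4.1)–(4.3) involve neither $\Gamma$ nor $G$. If one of them fails for a polytope of the procedure, then every graph on $N$ vertices with a $\kappa$-clique is reported with probability at least $1/30$.

Suppose this happened for every $\kappa$ and all sufficiently large $N$. Repetition would then decide the clique problem in time $O(N^{C})$, with $C$ independent of $\kappa$. If $v$ is not efficiently computable, we build it into a circuit, together with random bits that are good for all graphs on $N$ vertices. Either way the assumption is contradicted.

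Hence there is a $\kappa$ for which, for infinitely many $N$, the inequalities hold for all polytopes of the procedure. Fix this $\kappa$, and put $\gamma=\theta/(5\nu)$, so that $K_0=\lfloor n^{5\gamma}\rfloor$. Below, $N$ is large and constants may depend on $\kappa$ and $r$.

(a) If $\Lambda\le n^\gamma$, use type (i) with $k=\lceil\sqrt\Lambda\rceil$. Then (4.2) gives $1/\rho=O(\Lambda^{-1/4})$.

If $\Lambda>n^\gamma$, choose a prime $K$ with $K\le\Lambda^{(1/2-1/r)/T}<2K$. Then $K\le n^{1/T}\le N^\theta$, and

$$K^{2T}N^{2r+3}\le n^{1-2/r}N^{2r+3}=n/N .$$

So this $K$ occurs in (ii), and $2^{-T}\Lambda^{1/2-1/r}\le k\le\Lambda^{1/2-1/r}$. Since $Q=O(L)$, inequality (4.2) gives

$$\frac1\rho\le L^{O(1)}k^{-1/2+1/(2r)}+O(\Lambda^{-1/4})\le L^{O(1)}\Lambda^{-1/4+3/(4r)}\le\Lambda^{-1/4+1/r}.$$

(b) The bound on $\lceil D^4\rceil L$ is immediate, and the bound on $\varphi(K_0)$ is (4.1). The remaining inequality is trivial if $\rho>D$. Otherwise let $k=\lceil(88\kappa\rho)^2\rceil$. Then $k^2L=O(D^4L)$, so $k^2L\le K_0$ and $k$ occurs in (i). Since $E+8\le11\kappa$, the first term on the right of (4.3) is at most $1/(8\rho)$. Since $\|v\|\ge D/2$, it follows that

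$$D\le16\rho\,\min\{89\kappa\rho,3\sqrt L\}\,\varphi(k^2L).$$

By subadditivity, $\varphi(k^2L)=O(\varphi(\lceil D^4\rceil L))$. ■

*Proof of Theorem 4.2.* Suppose an algorithm has ratio $\rho$. Choose $r\ge5$ with $1/r<\varepsilon$, take $v$ as in Proposition 4.7(b), and let $n$ run through the infinite set that the proposition provides.

If $D\le n^\gamma$, part (b) gives $\varphi(\lceil D^4\rceil L)\le C\rho$. Therefore

$$D\le C^2\rho^3\qquad\text{and}\qquad D\le C^2\rho^2\sqrt L .$$

This proves the assertions for $D=n^{o(1)}$.

If $D>n^\gamma$, we use $\|v\|\ge D/2$ and $\|v\|_{[L]}\le L$. Part (a) gives $C\rho\ge(D/(2L))^{1/4-1/r}$, and here $L=D^{o(1)}$. In both cases $\rho/D^{1/4-\varepsilon}$ tends to infinity along our set. ■

*Proof of Theorem 4.3.* For large $n$ we have $\Delta\ge4$. Choose $c\ge0$ with $\|c\|_{[L]}=1$ and $\|c\|=\Delta$, and round its entries down to multiples of $1/n$. The norm remains at least $\Delta-1\geq\Delta/2$. The restriction to one of the two halves of the coordinates therefore has norm at least $\Delta/4$, and we take this restriction as $v$. Then $\Delta/4\le\Lambda\le\Delta$. Both assertions follow from Proposition 4.7(a), with $r\ge5$ and $1/r<\varepsilon$. ■

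## 5. An application to particular families of norms.

Throughout this section Assumption 4.1(a) is in force. Theorems 2.1(a) and 4.2 give the dichotomy at once.

COROLLARY 5.1. *Let the norms be symmetric, with $D$ nondecreasing in $n$. Then (1.1) has a polynomial-time algorithm with constant ratio if and only if $D$ is bounded. In that case the $2n$ linear programs of [13] are such an algorithm.*

The condition on $D$ holds whenever the norms are restrictions of one symmetric norm on finitely supported sequences. For some families the exponent $1/4$ can be raised to 1.

COROLLARY 5.2. *Let the norms be symmetric, with $D\to\infty$ and $D=n^{o(1)}$. Suppose that $\varphi(\lfloor n^\delta\rfloor)=\Omega(D)$ for every fixed $\delta\in(0,1)$. Then the $2n$ linear programs have ratio $D$, and no polynomial-time algorithm has ratio $o(D)$.*

*Proof.* Use Theorem 2.1(a) and the bound $\varphi(\lfloor n^{5\gamma}\rfloor)\le C\rho$ of Proposition 4.7(b). ■

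This applies to the sum of the $k$ largest magnitudes when $k\to\infty$ and $k=n^{o(1)}$, where $D=k$. It also applies to the norm $\sum_ic_i^*/i$, where $c^*$ lists the magnitudes in decreasing order and $D=\Theta(\log n)$.

Finally, we consider the $p$-norms that lie between the two cases of [13], with $p$ growing with the dimension.

COROLLARY 5.3. *Consider the $p$-norm with $p=p(n)\geq1$, for which the $2n$ linear programs have ratio $n^{1/p}$. This ratio is bounded if $p=\Omega(\log n)$. If $p=o(\log n)$, no polynomial-time algorithm has constant ratio. If $p\to\infty$ and $p=o(\log n/\log\log n)$, none has ratio $O(n^{(1-\varepsilon)/p})$ for any $\varepsilon>0$.*

*Proof.* Here $D=n^{1/p}$, so the assertion for $p=o(\log n)$ follows from Theorem 4.2. In the last case $D=n^{o(1)}$, $L=D^{o(1)}$ and

$$\varphi(\lceil D^4\rceil L)=(\lceil D^4\rceil L)^{1/p}=D^{o(1)}.$$

Proposition 4.7(b) gives $\rho\ge D^{1-o(1)}$ for infinitely many $n$. ■

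## 6. Conclusions.

Under Assumption 4.1(a), the $2n$ linear programs of [13] are optimal up to a fixed power of their ratio for every family of symmetric norms whose distortion tends to infinity. For the families of Corollary 5.2 they are optimal in order of magnitude. We have not determined the best power for each norm, and we do not claim that $1/4$ is sharp.

For absolute norms, under Assumption 4.1(b), a constant ratio is possible only if $\Delta$ is bounded for infinitely many $n$. In those dimensions $n^{O(\log n)}$ linear programs already achieve a constant ratio. Bounded $\Delta$ is not sufficient for a constant ratio in polynomial time, as the sum of the $L$ largest magnitudes shows. An exact classification of the absolute norms remains open.
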